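# The Oracle Complexity of Near-Optimal Projective Pre-Conditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projective pre-conditioner for a homogeneous conic system with $m$ equations is specified by a point of the polar image set $S\subset\mathbb R^m$, and its quality is the Minkowski symmetry of that point in $S$. Averaging random points of $S$ guarantees symmetry of order $1/m$, however large the best value may be. We ask how close a randomized algorithm can come to the best value when $S$ is a convex body given by a membership oracle and by inner and outer balls of radii $r$ and $R$. For every $k\ge1$ we find a point whose inverse symmetry exceeds the minimum by at most $m/k$, in time $m^{O(k)}$ times a polynomial in $\ln(R/r)$. This rests on a recent Gaussian comparison inequality for logconcave vectors. For $40\le k\le m/2$, every algorithm with this guarantee needs at least $\frac13(m/k)^{k/240}$ oracle calls. It follows that the optimal symmetry, capped at a level $\sigma$, can be attained within a constant factor in polynomial time if and only if $\sigma=O(1/m)$. Without a cap, and for polynomial $R/r$, the best approximation factor obtainable in polynomial time is $\Theta(m/\ln m)$. The lower bound on this factor holds even for bodies of symmetry at least $0.99$.

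## 1. Introduction

Consider the homogeneous conic feasibility problem

$$F:\quad Ax=0,\qquad x\in C\setminus\{0\},$$

where $A$ is an $m\times n$ matrix and $C$ is a closed convex cone. A vector $\bar s\in\operatorname{int}C^*$ normalizes $F$ and determines the image set $H_{\bar s}=\{Ax:x\in C,\ \bar s^Tx=1\}$, whose polar is

$$S:=H_{\bar s}^\circ=\{v\in\mathbb R^m:\bar s-A^Tv\in C^*\}.$$

Belloni and Freund [2] showed that every interior point $\hat v$ of $S$ yields a projective pre-conditioner for $F$. The geometry of the new system, and a bound on its interior-point complexity, are governed by the symmetry $\operatorname{sym}(\hat v,S)$. The best pre-conditioner of this kind therefore comes from a point attaining $\operatorname{sym}(S):=\max_v\operatorname{sym}(v,S)$. For general cones they set that point aside and average random points of $S$. This needs only membership tests and gives symmetry $\Omega(1/m)$.

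That guarantee is the right one for a simplex, but it does not compare $\hat v$ with the best point of the set at hand. A cone over a Euclidean ball has symmetry $1/m$ at its centroid, although $\operatorname{sym}(S)\ge1/2$. We therefore ask: *with the same access to $S$, how close to the best pre-conditioner can one get, and at what cost?*

The answer is simplest in terms of the asymmetry $1/\operatorname{sym}$, whose minimum lies in $[1,m]$. Section 2 describes the oracle model, in which inner and outer balls for $S$ are given and algorithms may be randomized. Section 3 states the main result. For fixed $\delta>0$, large $m$, polynomial ratio of radii and $40\le k\le m^{1-\delta}$, minimizing asymmetry within an additive error $m/k$ has oracle complexity $m^{\Theta(k)}$. In particular there is a polynomial-time approximation scheme on the bodies with $\operatorname{sym}(S)=O(1/m)$. The level $1/m$, which arises in [2] as a geometric guarantee, is also the threshold for polynomial-time constant-factor approximation.

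The lower bound is proved in Section 3, and the algorithm is given in Section 4. Section 5 treats relative error and nearly symmetric bodies, again with bounds whose exponents match up to constants. Section 6 discusses what the results leave open.

Symmetry points of polytopes given by their facets or vertices can be computed by linear programming [3, 6]. Den Hertog, Pauphilet and Soali [8] give formulations and approximations for further explicit classes of sets. For bodies given by an oracle, we know of no earlier guarantee relative to $\operatorname{sym}(S)$ beyond the factor of order $m$ supplied by the centroid. The closest oracle results are those of Brieden et al. [7] on the diameter and other radii, and our lower bound in Section 5 adapts their device of hiding a direction in a ball.

Three other ingredients have precedents. Hiding a random subset is familiar from submodular optimization [14]. The volume bound in Lemma 5(i) is standard in the approximation of bodies by random polytopes; see [13]. The analysis of Lemma 4 resembles that of perturbed-leader methods [11].

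### 1.1. Notation

For $I\subset\{1,\dots,m\}$, let $e_I$ be the indicator vector of $I$, and let $e$ be the vector of ones. The norm $\|\cdot\|$ is Euclidean, with balls $B(0,r)$. The polar and the support function of a set $T$ are $T^\circ$ and $h_T$. For $y\in\mathbb R^m$ we write $\tilde y=(1,y)\in\mathbb R^{m+1}$, so that $\tilde0=(1,0)$. The first coordinate of $z\in\mathbb R^{m+1}$ is $z_0$.

## 2. Asymmetry, the Oracle Model, and Reflected Random Points

We work under two assumptions.

**Assumption 1.** *The cone $C$ has an interior and contains no line, $\operatorname{rank}A=m\ge2$, and $F$ has a solution in $\operatorname{int}C$.*

Then $S$ is a convex body with $0\in\operatorname{int}S$.

**Assumption 2.** *We are given a membership oracle for $S$, and numbers $0<r\le1\le R$ with $B(0,r)\subset S\subset B(0,R)$.*

Every convex body $S$ with $0\in\operatorname{int}S$ arises from a system satisfying Assumption 1. Take $C^*$ to be the cone generated by $\{1\}\times S$, with $\bar s=\tilde0$ and $A^Tv=(0,-v)$. A membership test in this $C^*$ amounts to at most one test in $S$. We may therefore state all our results for arbitrary convex bodies.

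### 2.1. Measuring a Pre-conditioner: Asymmetry

For $x\in S$ let

$$\operatorname{sym}(x,S):=\max\{t\ge0:\ x-t(y-x)\in S\text{ for all }y\in S\}.$$

Put $\operatorname{asym}(x,S):=1/\operatorname{sym}(x,S)$, with value $\infty$ when $x\notin\operatorname{int}S$, and put $\operatorname{asym}(S):=1/\operatorname{sym}(S)$. It is classical that $1\le\operatorname{asym}(S)\le m$; see [3].

**Remark 1.** Let $\lambda=\operatorname{asym}(\hat v,S)<\infty$ and $\hat s=\bar s-A^T\hat v$, and let $C$ have a logarithmically homogeneous self-concordant barrier of parameter $\vartheta$. Theorem 3 and Corollary 1 of [2] give the following.

(i) $\operatorname{sym}(0,H_{\hat s})=1/\lambda$.

(ii) The width of the feasible cone in the $\hat s$-norm lies between $1/(\vartheta(1+\lambda))$ and $1/(1+\lambda)$.

(iii) An interior solution of $F$ is found in at most $\lceil9\sqrt\vartheta\ln(11\vartheta(1+\lambda))\rceil$ Newton steps.

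We lift the minimization of asymmetry to $\mathbb R^{m+1}$. Define

$$K:=\{t\tilde y:t\ge0,\ y\in S\},\qquad U:=\{(1,-a):a\in S^\circ\}.$$

Then $w\in K$ if and only if $u^Tw\ge0$ for all $u\in U$. Also $u^T\tilde0=1$ for all $u\in U$. Let

$$Z:=\{z:z-\tilde y\in K\text{ for all }y\in S\}=\{z:u^Tz\ge u^T\tilde y\text{ for all }u\in U,\ y\in S\}.$$

The next proposition is a homogeneous form of the usual linear programming description of symmetry [3, 6].

**Proposition 1.**

*(i) If $z\in Z$, then $z_0>1$ and $z=z_0\tilde x$ for a point $x$ with $\operatorname{asym}(x,S)\le z_0-1$.*

*(ii) If $x\in\operatorname{int}S$, then $(1+\operatorname{asym}(x,S))\tilde x\in Z$.*

*(iii) If $x\in\operatorname{int}S$ and $\ell$ is affine and nonnegative on $S$, then $(1+\operatorname{asym}(x,S))\,\ell(x)\ge\max_S\ell$.*

*Proof.* Any $z\in Z$ lies in $K$ and has $z_0\ge1$. Equality would force $z=\tilde y$ for every $y\in S$, so $z_0>1$. Parts (i) and (ii) now follow from the identity

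$$(1+\lambda)\tilde x-\tilde y=\lambda\left(1,\ x-\frac{y-x}{\lambda}\right),\qquad\lambda>0.$$

For (iii), evaluate $\ell$ at $x-(y-x)/\lambda\in S$, where $\lambda=\operatorname{asym}(x,S)$. □

### 2.2. The Oracle Model

Algorithms may be randomized and use real arithmetic. An algorithm *solves* a task if it succeeds with probability at least $2/3$ on every admissible input. *Time* counts oracle calls and arithmetic operations. Our lower bounds count oracle calls only. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $m$ and $\ln(R/r)$.

**Remark 2.** We use three standard subroutines. Under Assumption 2, each runs in time polynomial in $m$, $\ln(R/r)$, $\ln(2+1/\eta)$ and $\ln(2+\|f\|)$.

(i) Given $f$ and $\eta>0$, compute $y\in S$ with $f^Ty\ge h_S(f)-\eta$.

(ii) Given $f$ and $\eta>0$, compute $a\in S^\circ$ with $f^Ta\ge h_{S^\circ}(f)-\eta$.

(iii) Draw a point of $S$ whose law is within total variation distance $\eta$ of the uniform law.

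The first two are deterministic [10, Chapter 4]. Exact feasibility is obtained by shrinking an almost feasible point slightly toward the origin. For the third, round $S$ as in [10] and run hit-and-run [12].

### 2.3. Reflecting a Random Point

A random vector is *isotropic* if it has mean zero and identity covariance. We use the following theorem.

**Gaussian comparison** (Bizeul [4]; in this form, [15, Corollary 1.3] with one summand). *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, let $Y$ be isotropic and logconcave in $\mathbb R^m$, and let $G$ be standard Gaussian. Then every convex body $T$ with $0\in\operatorname{int}T$ satisfies*

$$\frac{E\,h_T(G)}{c_0\sqrt{\ln m}}\ \le\ E\,h_T(Y)\ \le\ c_0\sqrt{\ln m}\;E\,h_T(G).$$

The body $T$ need not be symmetric. Earlier versions with larger factors are due to Eldan and Lehec [9] and to Bizeul and Klartag [5].

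To reflect all of $S$ into itself through its centroid, one may have to shrink it by a factor $m$. The comparison theorem shows that a logarithmic factor suffices for half of its volume.

**Lemma 1.** *Let $\mu$ be the centroid of $S$ and let $L:=2c_0^2\ln m$. If $X$ is uniform on $S$, then $(1+L)\tilde\mu-\tilde X\in K$ with probability at least $1/2$.*

*Proof.* Let $\Sigma$ be the covariance matrix of $X$. Put $Y=\Sigma^{-1/2}(X-\mu)$ and $T=(\Sigma^{-1/2}(S-\mu))^\circ$. Both $Y$ and $-Y$ are isotropic and logconcave, and $h_T(Y)\le1$ always. Hence

$$E\,h_T(-Y)\le c_0\sqrt{\ln m}\;E\,h_T(G)\le c_0^2\ln m\;E\,h_T(Y)\le L/2.$$

By Markov's inequality, $h_T(-Y)\le L$ with probability at least $1/2$. That event says $\mu-(X-\mu)/L\in S$, which is the assertion. □

## 3. Complexity Bounds for Near-Optimal Pre-conditioners

Our first theorem approximates both a symmetry point and the optimal value.

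**Theorem 1.** *There is an absolute constant $c_1$ such that the following holds under Assumption 2. For every $k\ge1$, an algorithm running in time $m^{c_1k}\cdot\mathrm{poly}$ computes $\hat v$ and $\hat\lambda$ that satisfy, with probability at least $2/3$,*

$$\operatorname{asym}(\hat v,S)\ \le\ \hat\lambda\ \le\ \operatorname{asym}(S)+\frac mk.$$

The bounds of Remark 1 then hold with $\lambda$ within $m/k$ of its least possible value. The second theorem shows that the exponent has the right order.

**Theorem 2.** *Let $\Gamma\ge2$ and $20\Gamma\le k\le m/2$, and let $r=m^{-2}$ and $R=m$. Suppose an algorithm makes at most $N$ oracle calls and solves the following task: given a polytope $S$ satisfying Assumption 2 with $\operatorname{asym}(S)\le m/k$, find $\hat v$ with $\operatorname{asym}(\hat v,S)\le\Gamma m/k$. Then*

$$N\ \ge\ \frac13\left(\frac mk\right)^{k/(60\Gamma^2)}.$$

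An algorithm with additive error $m/k$ solves this task for $\Gamma=2$, so it needs $\frac13(m/k)^{k/240}$ calls. For fixed $\delta>0$, large $m$ and $40\le k\le m^{1-\delta}$, the two theorems therefore give complexity $m^{\Theta(k)}$ on inputs with these radii. The constant in the lower bound depends on $\delta$.

**Corollary 1.** *Fix $\Gamma>1$ and a sequence $\sigma_m\in(0,1]$. Under Assumption 2, consider the task of finding $\hat v$ with*

$$\operatorname{sym}(\hat v,S)\ \ge\ \frac1\Gamma\min\{\operatorname{sym}(S),\sigma_m\}.$$

*If $\sigma_m=O(1/m)$, it can be solved in polynomial time. Otherwise it cannot be solved with polynomially many oracle calls.*

*Proof.* If $m\sigma_m\le c$, apply Theorem 1 with $k=\max\{1,c/(\Gamma-1)\}$. Then $m/k\le(\Gamma-1)/\sigma_m$, so

$$\operatorname{asym}(\hat v,S)\le\Gamma\max\{\operatorname{asym}(S),1/\sigma_m\}.$$

For the converse we may assume $\Gamma\ge2$. The numbers $k_m=\min\{m\sigma_m,\sqrt m\}$ are unbounded. Whenever $k_m\ge20\Gamma$, Theorem 2 gives the lower bound $\frac13m^{k_m/(120\Gamma^2)}$. □

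The idea behind Theorem 1 is to use a random point only to propose a direction. The extent of $S$ in that direction is then measured by linear optimization. Suppose $y\in S$ witnesses an excess asymmetry $\Delta$. With probability $(1-t)^m$, a uniform point has the form $(1-t)X'+ty$, where $X'$ is again uniform. The displacement toward $y$ contributes a signal of size $t\Delta$. By Lemma 1, the noise from $X'$ is only $O(\ln m)$. Thus $t$ of order $(\ln m)/\Delta$ suffices, at a cost of $m^{O(m/\Delta)}$ samples. Theorem 2 shows that the logarithm cannot be removed from the exponent.

### 3.1. Proof of Theorem 2

The hard instances are polytopes with one hidden facet. Set

$$D=\frac mk\ge2,\qquad b=\lceil9\Gamma D\rceil,\qquad d=\left\lfloor\frac mb\right\rfloor,\qquad j=\frac d{3\Gamma}.$$

Since $\Gamma D\ge4$, we have $b\le9.25\,\Gamma D$. Since $k\ge20\Gamma$, it follows that

$$d\ge\frac{k}{9.25\,\Gamma}-1\ge\frac k{20\Gamma}\ge1,\qquad j\ge\frac k{60\Gamma^2}.\tag{1}$$

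Fix $d$ disjoint blocks of $b$ coordinates. Form a random set $I$ by choosing one coordinate from each block, uniformly and independently. Define

$$P:=\{p\in[0,1]^m:e^Tp\le d\},\qquad S_0:=D\cdot P-P,\qquad S_I:=\{y\in S_0:e_I^Ty\ge-j\},$$

where $D\cdot P-P=\{Dp-q:p,q\in P\}$.

These polytopes have the required radii. Every $y\in S_0$ has $\|y\|_1\le(D+1)d\le m$. Also $j\ge1/(3\Gamma)\ge1/m$, so $S_I$ contains every $y$ with $\|y\|_1\le1/m$, and hence contains $B(0,m^{-2})$.

We need two lemmas.

**Lemma 2.** *For every $I$ we have $\operatorname{asym}(e_I,S_I)\le D$. Every $x$ with $e_I^Tx\le j$ has $\operatorname{asym}(x,S_I)>\Gamma D$.*

**Lemma 3.** *For each fixed $y\in S_0$,*

$$\mathsf P(y\notin S_I)\le D^{-j}\qquad\text{and}\qquad\mathsf P(e_I^Ty>j)\le1/3.$$

**Proof of Theorem 2:** Fix the random choices of the algorithm and run it on $S_0$. This produces at most $N$ queries and an output $x$, none of which depends on $I$.

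A query outside $S_0$ is also outside $S_I$. By Lemma 3, the run on $S_I$ is therefore identical except with probability at most $ND^{-j}$. If it is identical, Lemma 2 shows that it can succeed only when $x\in S_0$ and $e_I^Tx>j$. This has probability at most $1/3$.

Each $S_I$ is an admissible input, by Lemma 2. Averaging over the random choices of the algorithm gives $2/3\le ND^{-j}+1/3$. Now apply (1). □

**Proof of Lemma 2:** Note that $e_I\in P$ and $e_I\in S_I$. For $y=Dp-q$ with $p,q\in P$,

$$e_I-\frac{y-e_I}{D}=\left[\left(1+\frac1D\right)e_I+\frac qD\right]-p.$$

The bracket lies in $(1+2/D)P\subset D\cdot P$, so this point is in $S_0$. Its coordinates in $I$ sum to at least $d-e_I^Tp\ge0$, so it is in $S_I$. This proves the first claim.

For the second, we may assume $x\in\operatorname{int}S_I$. The function $\ell(y)=e_I^Ty+j$ is nonnegative on $S_I$. It equals $Dd+j$ at $De_I\in S_I$, and $\ell(x)\le2j$. Proposition 1(iii) gives

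$$\operatorname{asym}(x,S_I)\ge\frac{Dd+j}{2j}-1=\frac{3\Gamma D-1}2>\Gamma D.\qquad\square$$

**Proof of Lemma 3:** Write $y=Dp-q$ with $p,q\in P$. If $y\notin S_I$, then $e_I^Tq>j$. The variable $e_I^Tq$ is a sum of independent $[0,1]$-valued variables, with mean at most $d/b<j$. Chernoff's bound gives

$$\mathsf P(e_I^Tq\ge j)\le\left(\frac{3d}{bj}\right)^j=\left(\frac{9\Gamma}{b}\right)^j\le D^{-j}.$$

Next, $e_I^Ty\le De_I^Tp$. The right side is nonnegative and has mean at most $Dd/b\le j/3$. Markov's inequality gives the second bound. □

**Remark 3.** Estimating the value $\operatorname{asym}(S)$ is similarly hard. Order each block at random, let $I_a$ consist of the $a$-th elements of the blocks, and put $S'=\bigcap_{a=1}^bS_{I_a}$.

Every $x\in S_0$ has $e_{I_a}^Tx\le Dd/b\le j$ for some $a$, and $De_{I_a}\in S'$. The proof of Lemma 2 thus gives $\operatorname{asym}(S')>\Gamma D$. On the other hand $\operatorname{asym}(0,S_0)\le D$, because $-(Dp-q)/D=q/D-p\in S_0$. By Lemma 3, distinguishing $S_0$ from $S'$ with success probability $2/3$ takes at least $D^j/(3b)$ calls.

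## 4. Pre-conditioning by Sampling and Cutting

By Proposition 1, our problem is to minimize $z_0$ over the convex set $Z$. The difficulty lies in separation. Finding a violated constraint of $Z$ means maximizing a bilinear function over $U\times S$.

We replace exact separation by the following randomized test. It depends on a tolerance $\eta>0$ and on a *probe* $p(z,X)\in\mathbb R^{m+1}$, which will be specified later.

> **One Round of the Test at $z$**
>
> **Step 1.** Draw an approximately uniform point $X\in S$, and set $p=p(z,X)$.
>
> **Step 2.** Compute $u\in U$ with $u^Tp\le\min_{u'\in U}(u')^Tp+\eta$.
>
> **Step 3.** Compute $y'\in S$ with $u^T\tilde y'\ge\max_{y\in S}u^T\tilde y-\eta$.
>
> **Step 4.** If $u^T\tilde y'>u^Tz$, reject $z$ and return $u$.

Step 2 is a linear optimization over the image set $S^\circ=H_{\bar s}$, and Step 3 is one over $S$. Both are provided by Remark 2. A rejection is always correct, since every $w\in Z$ then satisfies $u^Tw>u^Tz$.

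Points outside $Z$ may escape rejection. The next proposition handles this, provided that points which are rarely rejected can be repaired by a map $\Phi$. Its proof, by the ellipsoid method, is in the Appendix.

**Proposition 2.** *Let $0<\eta\le1/6$ and $0<\pi\le1$, and let $\Phi$ map $\mathbb R^{m+1}$ to itself. Suppose that, whenever $\Phi(z)\notin Z$, there is a set $W\subset S$ with $\operatorname{Vol}(W)\ge\pi\operatorname{Vol}(S)$ such that the round rejects $z$ for every $X\in W$. Put*

$$J:=\left\lceil2(m+2)^2\ln\frac{16mR}{\eta r}\right\rceil.$$

*Then Algorithm A uses at most $J\lceil(2/\pi)\ln(10J)\rceil$ rounds, all at points of norm at most $4mR$. It returns a point $z$ with*

$$z_0\le1+\operatorname{asym}(S)+\eta,$$

*and $\Phi(z)\in Z$ with probability at least $9/10$.*

The full method is as follows, with $L$ as in Lemma 1.

> **Near-Optimal Pre-conditioning Method**
>
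> **Step 1.** Set $\kappa=2(1+L)$, $\ \rho=2\kappa k/m$, $\ \eta=\frac16\min\{1,m/k\}$ and $\pi=\frac12(1+\rho)^{-m}$.
>
> **Step 2.** Let $c$ be the mean of $80m$ independent points of $S$, each within total variation distance $1/(1600m)$ of uniform. Set $g=\kappa\tilde c$.
>
> **Step 3.** Run Algorithm A with the probe
> $$p(z,X)=z+\frac{g-(1+\rho)\tilde X}{\rho},$$
> and let $z$ be its output.
>
> **Step 4.** Set $\hat z=\Phi(z):=z+g/\rho+2\eta\tilde0$.
>
> **Step 5.** Write $\hat z=(1+\hat\lambda)(1,\hat v)$. Return $\hat v$, $\hat\lambda$ and the normalizer $\hat s=\bar s-A^T\hat v$.

### 4.1. Proof of Theorem 1

Let $S_g:=\{y\in S:g-\tilde y\in K\}$. The following lemma is the heart of the argument.

**Lemma 4.** *If $\operatorname{Vol}(S_g)\ge\frac12\operatorname{Vol}(S)$, then the probe, the map $\Phi$ and the number $\pi$ above satisfy the hypothesis of Proposition 2.*

**Proof of Theorem 1:** Let $\mu$ and $\Sigma$ be the centroid and the covariance matrix of $S$. For exactly uniform samples,

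$$E\,\|\Sigma^{-1/2}(c-\mu)\|^2=1/80.$$

Hence $\|\Sigma^{-1/2}(c-\mu)\|\le1/2$, except with probability at most $1/20$. The sampling errors add at most another $1/20$.

The body $S$ contains the ellipsoid $\mu+\Sigma^{1/2}B(0,1)$; see [2, Lemma 5]. On the event just described we therefore have $2c-\mu\in S$, that is, $2\tilde c-\tilde\mu\in K$. Since

$$g-\tilde y=(1+L)(2\tilde c-\tilde\mu)+\big((1+L)\tilde\mu-\tilde y\big),$$

Lemma 1 then gives $\operatorname{Vol}(S_g)\ge\frac12\operatorname{Vol}(S)$.

By Lemma 4 and Proposition 2, with probability at least $4/5$ we have $\hat z\in Z$ and

$$\hat z_0\ \le\ 1+\operatorname{asym}(S)+3\eta+\frac\kappa\rho\ \le\ 1+\operatorname{asym}(S)+\frac mk.$$

Proposition 1(i) yields the two inequalities of the theorem.

It remains to bound the time. Since $\kappa=O(\ln m)$,

$$1/\pi=2(1+\rho)^m\le2\exp(2\kappa k)=m^{O(k)}.$$

All probes have norm $O(mR)$. Also $\ln(1/\eta)$ and $\ln(1/\pi)$ are $O(k\ln m)$. Thus $J$ and the cost of one round are polynomial in $m$, $k$ and $\ln(R/r)$. The powers of $k$ are absorbed in $m^{c_1k}$. □

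**Proof of Lemma 4:** Suppose $\Phi(z)\notin Z$. Then there are $u^*\in U$ and $y\in S$ with

$$(u^*)^T(z+g/\rho-\tilde y)<-2\eta.\tag{2}$$

Let $W:=(S_g+\rho y)/(1+\rho)$. By convexity $W\subset S$, and

$$\operatorname{Vol}(W)=(1+\rho)^{-m}\operatorname{Vol}(S_g)\ge\pi\operatorname{Vol}(S).$$

Take $X=(X'+\rho y)/(1+\rho)$ with $X'\in S_g$. The probe is then

$$p=(z-\tilde y)+\frac{g-\tilde X'}{\rho}.\tag{3}$$

Since $(u^*)^T\tilde X'\ge0$, relations (2) and (3) give $(u^*)^Tp<-2\eta$. The vector $u$ found in the round therefore satisfies $u^Tp<-\eta$.

This $u$ may be very different from $u^*$, but it is violated by the same point $y$. Indeed, $X'\in S_g$ implies $u^T(g-\tilde X')\ge0$, so (3) gives $u^T(z-\tilde y)<-\eta$. Consequently

$$u^T\tilde y'\ \ge\ u^T\tilde y-\eta\ >\ u^Tz,$$

and the round rejects $z$. □

## 5. Relative Error and Nearly Symmetric Bodies

Theorem 2 concerns targets comparable to the optimal symmetry. We now consider more modest targets, for which the logarithm disappears from the exponent. The proofs in this section do not use Lemma 1.

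**Theorem 3.** *Under Assumption 2, the following tasks can be solved.*

*(i) For $0<t\le1/2$, find $\hat v$ with $\operatorname{sym}(\hat v,S)\ge\frac t3\operatorname{sym}(S)$, in time $\exp(2tm)\cdot\mathrm{poly}$.*

*(ii) For $1/2\le\alpha<1$ and $0<\sigma\le1/16$, given that $\operatorname{sym}(S)\ge\alpha$, find $\hat v$ with $\operatorname{sym}(\hat v,S)\ge\sigma$, in time $\exp(32(1-\alpha)\sigma m)\cdot\mathrm{poly}$.*

**Theorem 4.** *Let $1/2\le\alpha<1$ and $0<\sigma\le1$, and let $r=m^{-2}$ and $R=m$. Suppose an algorithm makes at most $N$ oracle calls and solves the following task: given $S$ satisfying Assumption 2 with $\operatorname{sym}(S)\ge\alpha$, find $\hat v$ with $\operatorname{sym}(\hat v,S)\ge\sigma$. Then*

$$N+1\ \ge\ \frac13\exp\left(\frac{(1-\alpha)\sigma m}8\right).$$

For example, suppose that a pre-conditioner of symmetry $0.99$ is known to exist. With these radii, the best symmetry that can be guaranteed in polynomial time is $\Theta((\ln m)/m)$.

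**Corollary 2.** *Let $r=m^{-2}$ and $R=m$. There is an absolute constant $c_2$ such that, for $m^{c_2}\le N\le2^m$, the best guarantee on $\operatorname{sym}(S)/\operatorname{sym}(\hat v,S)$ attainable with $N$ oracle calls is $\Theta(m/\ln N)$.*

*Proof.* For the upper bound, take $t=(\ln N)/(4m)$ in Theorem 3(i). Conversely, an algorithm with guarantee $\Gamma$ solves the task of Theorem 4 for $\alpha=1/2$ and $\sigma=1/(2\Gamma)$. Hence $\Gamma\ge m/(32\ln(3N+3))$. □

| Task | Calls sufficient | Calls necessary |
|---|---|---|
| Asymmetry within $m/k$ of optimal, for $40\le k\le m/2$ | $m^{O(k)}$ | $(m/k)^{\Omega(k)}$ |
| Symmetry within a factor $\Gamma\ge6$ of optimal | $\exp(O(m/\Gamma))$ | $\exp(\Omega(m/\Gamma))$ |
| Symmetry $\sigma\le1/16$, given $\operatorname{sym}(S)\ge\alpha\ge1/2$ | $\exp(O((1-\alpha)\sigma m))$ | $\exp(\Omega((1-\alpha)\sigma m))$ |

**Table 1.** Oracle complexity of computing a pre-conditioner, up to factors polynomial in $m$ and $\ln(R/r)$.

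### 5.1. Proof of Theorem 3

We need lower bounds on the volumes of caps.

**Lemma 5.** *Let $\ell$ be affine and nonnegative on $S$, with $\max_S\ell=1$. Let $X$ be uniform on $S$.*

*(i) For $0<t<1$, we have $\mathsf P(\ell(X)\ge t)\ge(1-t)^m$.*

*(ii) If $\operatorname{sym}(S)\ge\alpha\ge1/2$ and $0<t\le1/4$, then $\mathsf P(\ell(X)\ge t)\ge\frac12\alpha^{4tm}$.*

**Proof of Theorem 3:** In case (ii), put $t=4\sigma$. In both cases, let $\pi$ be the corresponding bound in Lemma 5, and take

$$\eta=\frac16,\qquad p(z,X)=z-\tilde X,\qquad\Phi(z)=\frac{z+2\eta\tilde0}{t}.$$

Suppose $\Phi(z)\notin Z$. Then some $u^*\in U$ satisfies

$$(u^*)^Tz+2\eta<tM,\qquad\text{where }M:=\max_{y\in S}(u^*)^T\tilde y\ge1.$$

The set $W=\{X\in S:(u^*)^T\tilde X\ge tM\}$ has relative volume at least $\pi$. For $X\in W$ we have $(u^*)^Tp<-2\eta$, so the round finds $u$ with $u^Tp<-\eta$. Then

$$u^T\tilde y'\ge u^T\tilde X-\eta>u^Tz,$$

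and $z$ is rejected. Thus Proposition 2 applies. With probability at least $9/10$, Proposition 1(i) turns $\Phi(z)$ into a point $\hat v$ with

$$\operatorname{asym}(\hat v,S)\le\frac{\operatorname{asym}(S)+3/2}{t}.$$

In case (i), this is at most $3\operatorname{asym}(S)/t$, and $1/\pi\le\exp(2tm)$. In case (ii), it is at most $3.5/t\le1/\sigma$. There $1/\pi\le2\exp(32(1-\alpha)\sigma m)$, because $\ln(1/\alpha)\le2(1-\alpha)$. In both cases each round takes polynomial time. □

**Proof of Lemma 5:** For (i), choose $y\in S$ with $\ell(y)=1$. Then $\ell\ge t$ on $(1-t)S+ty\subset S$.

For (ii), let $x^*$ have symmetry at least $\alpha$. The map $\phi(y)=x^*-\alpha(y-x^*)$ sends $S$ into itself and multiplies volumes by $\alpha^m$. Proposition 1(iii) gives $(1+\alpha)\ell(x^*)\ge\alpha$, so

$$\ell(\phi(y))\ge\alpha(1-\ell(y)).$$

Let $Q=\{y\in S:\ell(y)\ge1/4\}$. This set contains $\{y\in S:\ell(y)\ge1/2\}$, and also the image under $\phi$ of $\{y\in S:\ell(y)\le1/2\}$. One of these two subsets of $S$ has at least half its volume, so $\operatorname{Vol}(Q)\ge\frac12\alpha^m\operatorname{Vol}(S)$.

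Finally, $\ell\ge t$ on $(1-4t)S+4tQ\subset S$. By the Brunn–Minkowski inequality, this set has relative volume at least $(\alpha^m/2)^{4t}\ge\frac12\alpha^{4tm}$. □

### 5.2. Proof of Theorem 4

Put $\beta=1-\alpha$ and $\gamma=\sqrt{\beta\sigma}/2$, so that $\gamma^2\le\beta$. We may assume $\beta\sigma m\ge8$, since otherwise the bound is trivial. Then $m\ge16$ and $\gamma^2\ge2/m$.

Write $B=B(0,1)$. For a unit vector $\theta$, define

$$S_\theta:=\operatorname{conv}\left(B\cup\left(\frac\beta\gamma\,\theta+\alpha B\right)\right)\cap\left\{y:-\gamma\le\theta^Ty\le\frac\beta\gamma\right\}.$$

This body contains $B(0,\gamma)$ and lies in $B(0,1+\beta/\gamma)$, so it has the required radii.

Consider cylinders whose axis is the segment $[-\gamma\theta,(\beta/\gamma)\theta]$. The body $S_\theta$ lies in the one of radius $1$. It contains the one of radius $\alpha$, because $\sqrt{1-\gamma^2}\ge\alpha$. The midpoint of the axis therefore has symmetry at least $\alpha$, and $S_\theta$ is an admissible input.

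Call a point $y$ *neutral* if $|\theta^Ty|\le\gamma\|y\|$. A neutral point of $B$ belongs to $S_\theta$. If $y$ is neutral and $\|y\|>1$, then

$$h_{S_\theta}(y/\|y\|)\le\max\{1,\beta+\alpha\}=1,$$

so $y\notin S_\theta$. Thus the oracles for $B$ and $S_\theta$ agree on all neutral points.

A neutral point is also an unacceptable output. Let $x\in\operatorname{int}S_\theta$ be neutral, so that $\|x\|\le1$. The function $\ell(y)=\theta^Ty+\gamma$ is nonnegative on $S_\theta$, with maximum $\gamma+\beta/\gamma$, and $\ell(x)\le2\gamma$. By Proposition 1(iii),

$$\operatorname{asym}(x,S_\theta)\ge\frac{\beta}{2\gamma^2}-\frac12=\frac2\sigma-\frac12>\frac1\sigma.$$

Now fix the random choices of the algorithm and run it on $B$. It can succeed on $S_\theta$ only if one of these queries, or the output, is not neutral. For uniformly random $\theta$, a fixed point fails to be neutral with probability at most $2\exp(-m\gamma^2/2)$ [1, Lemma 2.2]. Averaging gives

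$$2/3\le2(N+1)\exp(-\beta\sigma m/8).\qquad\square$$

## 6. Summary/Conclusions/Other Matters

In the membership-oracle model, sampling can compete with the best pre-conditioner of each instance. For every fixed $\varepsilon>0$, it finds in polynomial time a pre-conditioner whose asymmetry is within $\varepsilon m$ of optimal. No algorithm with polynomially many calls achieves error $o(m)$. For nearly symmetric bodies with polynomial ratio of radii, a further factor of order $\ln m$ over the symmetry $1/m$ is available in polynomial time, and for a fixed symmetry promise $\alpha<1$ no more is possible.

### 6.1. Remaining Gaps

The exponents in Theorems 1 and 2 are of order $k\ln m$ and $k\ln(m/k)$. They agree up to constants for $k\le m^{1-\delta}$, but not when $k$ is close to $m$. We also do not know whether Theorem 1 has a deterministic counterpart.

### 6.2. Relation to Solving $F$

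Our results concern the cost of finding a good pre-conditioner and of estimating its best possible quality. They do not give a faster method for solving $F$ once, since the iteration bound in Remark 1 depends on asymmetry only through its logarithm. We have made no computational experiments.

The lower bounds apply to oracle access. They do not exclude faster methods for explicitly described cones, and such methods exist for the orthant [3]. Whether the exponent in Theorem 1 can be improved for the semidefinite cone is left open.

## Appendix: An Ellipsoid Algorithm with a Randomized Test, and its Analysis

We use the central-cut ellipsoid method in $\mathbb R^{m+1}$ [10]. A *cut* takes an ellipsoid and a half-space whose boundary passes through its center. It returns an ellipsoid that contains their intersection and whose volume is at most $\exp(-1/(2(m+2)))$ times the original volume.

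> **Algorithm A**
>
> **Step 1. (Initialize)** Set $\mathcal E=B(0,4mR)\subset\mathbb R^{m+1}$ and $N_0=\lceil(2/\pi)\ln(10J)\rceil$. Perform $J$ iterations of Steps 2–4, where $z$ denotes the current center of $\mathcal E$.
>
> **Step 2. (Check size)** If $\|z\|>4mR$, cut $\mathcal E$ with $\{w:z^Tw\le z^Tz\}$ and end the iteration.
>
> **Step 3. (Test)** Run $N_0$ independent rounds at $z$, using samples within total variation distance $\pi/2$ of uniform. If some round returns $u$, cut $\mathcal E$ with $\{w:u^Tw\ge u^Tz\}$ and end the iteration.
>
> **Step 4. (Accept)** Record $z$ as accepted, and cut $\mathcal E$ with $\{w:w_0\le z_0\}$.
>
> **Step 5. (Output)** After the last iteration, return an accepted point with the least first coordinate.

**Proof of Proposition 2:** The bounds on the number of rounds and on the norms of the tested points are immediate.

By Proposition 1(ii), there is $z^*\in Z\subset K$ with $z^*_0=1+\operatorname{asym}(S)\le m+1$. Let

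$$V:=z^*+\eta\{w\in K:w_0\le1\}.$$

Since $Z+K\subset Z$, we have $V\subset Z$. Every $w\in V$ lies in $K$ and has $w_0\le2m$, so $\|w\|\le2Rw_0\le4mR$. Thus $V$ lies in the initial ellipsoid.

The set $\{w\in K:w_0\le1\}$ contains the ball of radius $r/4$ about $(1/2,0)$. Hence $V$ contains a ball of radius $\eta r/4$. By the choice of $J$, the final ellipsoid has smaller volume than this ball. Some cut therefore discards a point $w\in V$.

The cuts of Step 2 retain all of $B(0,4mR)$, and those of Step 3 retain all of $Z$. So $w$ is discarded in Step 4, at an accepted point $z$ with

$$z_0<w_0\le1+\operatorname{asym}(S)+\eta.$$

The output therefore exists and satisfies the stated bound.

Finally, condition on the history before an iteration, and suppose its center has $\Phi(z)\notin Z$. Each round rejects $z$ with probability at least $\pi/2$. Thus $z$ is accepted with probability at most $(1-\pi/2)^{N_0}\le1/(10J)$. A union bound over the $J$ iterations shows that, with probability at least $9/10$, every accepted point satisfies $\Phi(z)\in Z$. □
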